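# Conditions for Universality in Banks of Free-Fermion Quantum Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Xia, and Li proved that a free-fermion reservoir with amplitude encoding and a linear two-point readout cannot learn centered products of present and past inputs, provided the inputs are symmetric about $1/2$. We determine how far this obstruction extends for independent, identically distributed inputs. We consider finite banks of uncoupled reservoirs, to which their theorem also applies. When the input mean differs from $1/2$, the optimal performance on the centered delayed product equals the squared correlation of $u$ and $\sqrt{u(1-u)}$, at every delay. For two-level inputs, free banks are universal in mean square exactly when neither the mean nor the midpoint of the levels is $1/2$. If each input may be written repeatedly, they are universal for every asymmetric law without atoms at $0,1/2,1$. For symmetric laws without these atoms, they then learn exactly the reflection-odd part of each centered target. This remaining obstruction persists under sextic interactions of any strength. The results assume exact expectation values and place no bound on reservoir size or number.

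***Introduction.—*** Quantum reservoir computing processes a time series with a fixed quantum system and a trained linear readout [1]. Simulations often find the best performance near the onset of chaos [2,3]. Cao, Xia, and Li [4] explained this by proving limitations at both dynamical extremes. At the integrable end, their Theorem 2 gives zero performance on a class of cross-time products when the inputs are symmetric about $1/2$. They lift this obstruction with quartic interactions.

Other work suggests a much broader obstruction. A reservoir with a linear update, memoryless encoding, and linear readout produces only sums of single-time functions [5]. Gaussian bosonic reservoirs become universal with a polynomial readout [6]. General quantum universality theorems apply the Stone–Weierstrass theorem to families closed under multiplication [7,8]. Free-fermion two-point functions with a linear readout have no evident closure of this kind.

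In this Letter, we show that they can nevertheless be universal in the mean-square sense of Ref. [9]. We keep the Hamiltonians, encoding, and observables of the no-go theorem of Ref. [4], and run several reservoirs in parallel [10]. We compute the optimal performance on delayed products for inputs whose mean differs from $1/2$, and we classify the two-level inputs that allow universality. With repeated inputs and no atoms at $0,1/2,1$, we find the optimal performance on every target. Reflection symmetry is then the only obstruction.

***Quantum reservoir computing.—*** An $N$-qubit reservoir receives independent, identically distributed (i.i.d.) inputs $u_k\in[0,1]$ with mean $\mu$ and positive variance. Its first qubit $A$ is overwritten at each step:
$$
\rho_k=U[\rho_{\rm in}(u_k)\otimes\operatorname{Tr}_A\rho_{k-1}]U^\dagger,\qquad
\rho_{\rm in}(u)=\tfrac12[I+\phi(u)X+\zeta(u)Z].
\tag{1}
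$$
Here $U=e^{-iHt}$, $\phi(u)=2\sqrt{u(1-u)}$, and $\zeta(u)=1-2u$. We require the echo-state property (ESP): for almost every input history, $\rho_k$ converges to a limit independent of the initial state as the starting time recedes.

A reservoir is *free* if $H$ is quadratic in the Jordan–Wigner Majorana operators, with $A$ first in the ordering. Its *features* are the expectation values of Hermitian Majorana bilinears. A *bank* is a finite collection of uncoupled free reservoirs receiving the same inputs. Its prediction is an affine function of their features, so no products between reservoirs are measured.

A *target* $y$ is a nonconstant square-integrable function of the input history. As in Ref. [4], $P_\lambda=1-\mathrm{NMSE}$, where NMSE is the normalized mean-squared error of population ridge regression with penalty $\lambda>0$. Define
$$
P^\star(y)=\sup_{\text{banks}}P_\lambda(y).
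\tag{2}
$$
This supremum does not depend on $\lambda$ (Sec. S1). Banks are *universal* if $P^\star(y)=1$ for every target. The targets excluded in Ref. [4] are uncorrelated with every free feature, so they have $P^\star=0$.

We index inputs by lag:
$$
\phi_j=\phi(u_{k-j}),\qquad \zeta_j=\zeta(u_{k-j}),\qquad \zeta^S=\prod_{s\in S}\zeta_s .
$$

***Free endpoint: products generated by the reset.—*** Quadratic evolution preserves Majorana degree, but the qubit reset does not. In the Heisenberg picture, the coherence $\phi$ converts an even operator into an odd one. Each reset that leaves the operator odd also attaches the two Majoranas of $A$ to it. Related failures of quadratic closure are known for driven lossy spin chains [11] and for fermionic channels whose environment state is not even [12]. We use this effect to compute.

For example, a fermionic shift register with $\tau+1$ qubits has the features $\zeta_0,\ldots,\zeta_\tau$ and
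$$
\phi_0\,\zeta_1\cdots\zeta_{\tau-1}\,\phi_\tau\,\zeta_{\tau+1}\cdots\zeta_{2\tau}.
\tag{3}
$$
Consider the centered delayed product
$$
y_\tau=(u_k-\mu)(u_{k-\tau}-\mu),\qquad\tau\ge1.
\tag{4}
$$
For inputs equal to $0$ or $\nu\in(0,1)$ with equal probability, this single reservoir achieves
$$
\lim_{\lambda\to0}P_\lambda(y_\tau)\ge
1-4\left[\left(1+\frac{\nu^2}{(1-\nu)^2}\right)^{2\tau-1}-1\right].
\tag{5}
$$
Two qubits thus exceed $0.988$ at $\tau=1$ and $\nu=0.05$.

***Inputs written once: exact performance.—*** Banks remove both the weak-input assumption and the rigid pattern of lags in Eq. (3).

**Theorem 1 (Free reservoirs beyond symmetric inputs).** *For banks of free reservoirs with i.i.d. inputs, the following hold.*

*(a) If $\mu\neq1/2$, every target $\phi_p\zeta^S$, with $p\ge0$ and $S$ a finite set of lags greater than $p$, has $P^\star=1$.*

*(b) If $\mu\ne1/2$, then for every $\tau\ge1$,*
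$$
P^\star(y_\tau)=\operatorname{Corr}^2\big(u,\phi(u)\big),
\tag{6}
$$
*with value zero when $\phi(u)$ is constant. If $\mu=1/2$, then $P^\star(y_1)=0$.*

*(c) For inputs taking two values $u_\pm$, banks are universal if and only if $\mu\ne1/2$ and $u_-+u_+\ne1$.*

For uniform inputs on $[0,1]$, Ref. [4] gives $P^\star(y_\tau)=0$. Halving the same inputs before encoding them gives
$$
P^\star(y_\tau)=\frac{(3\pi-8)^2}{32-3\pi^2}\simeq0.849
$$
at every delay.

To prove the theorem, we expand features in determinants and perturb two Majorana delay lines of unequal length. A suitable Taylor coefficient contains the desired product multiplied by inputs from the remote past. The other terms form a triangular system and can be eliminated. Averaging over delay lengths then replaces the remote factor by its nonzero mean.

***Repeated inputs: symmetry is the only obstruction.—*** Under Eq. (1), every feature is affine in $(\phi_j,\zeta_j)$ at each lag, whatever the Hamiltonian (cf. Ref. [13]). Even interacting reservoirs therefore need an additional resource to be universal on continuous inputs.

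We write each input for $K$ consecutive steps and read out after the last. Let $P_K^\star$ denote the supremum (2) for this protocol. Define $y_{\rm odd}=(y-\tilde y)/2$, where $\tilde y$ is obtained from $y$ by replacing every input $u$ with $1-u$.

**Theorem 2 (Performance with repeated inputs).** *Suppose the i.i.d. input law has no atoms at $0,1/2,1$. For every target, banks of free reservoirs satisfy*
$$
\lim_{K\to\infty}P_K^\star(y)=
\begin{cases}
1,&\text{if the law is not symmetric about }1/2,\\[2pt]
\operatorname{Var}(y_{\rm odd})/\operatorname{Var}(y),&\text{if it is symmetric.}
\end{cases}
\tag{7}
$$

Reference [4] probes the edge of chaos using uniform inputs and the targets $(u_k-\frac12)\prod_{s\in S}(u_{k-s}-\frac12)$, with $S$ a nonempty finite set of positive lags. All have zero free performance at $K=1$. By Theorem 2, the limit is one for even $|S|$ and zero for odd $|S|$.

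The surviving obstruction does not require integrability.

**Theorem 3 (Reflection no-go).** *Let the i.i.d. input law be symmetric about $1/2$. Suppose $H$ contains only Majorana monomials of degree $2\bmod4$ and the ESP holds. For every $K$, each bilinear feature is odd under reflection of the inputs. Hence $P_\lambda(y)=0$ whenever $\tilde y=y$.*

The proof uses the familiar antiunitary symmetry of such Hamiltonians [14]. Analogous parity restrictions occur in classical reservoirs [15]. In particular, the delayed-product peak found in Ref. [4] disappears if the quartic Sachdev–Ye–Kitaev interaction is replaced by a sextic one. Performance is then zero at every coupling where the ESP holds.

***Discussion.—*** The symmetry assumption in the free-fermion no-go theorem is essential. Under the conditions of Theorem 1(c), or in the asymmetric case of Theorem 2, no target is inaccessible to free banks. Any advantage of interactions in those settings must concern resources, such as size, repetitions, or measurement precision. This is consistent with the six-qubit performance peak of Ref. [4]. We make no efficiency claim, and we leave open whether one sufficiently large free reservoir can replace a bank.

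---

# Supplemental Material

Section S1 derives the reset rules and proves Theorem 3. Section S2 gives the determinant expansion. Section S3 isolates products of inputs, and Sec. S4 proves Theorems 1 and 2.

## S1. Protocol and reset rules

Let $\mathcal F$ be the closed span in $L^2$ of the constants and all free features. Duplicating a bank $R$ times is equivalent to replacing $\lambda$ by $\lambda/R$. Ridge regression tends to orthogonal projection as its penalty vanishes. Consequently,
$$
P^\star(y)=\frac{\|\operatorname{proj}_{\mathcal F}(y-\mathbb Ey)\|^2}{\operatorname{Var}(y)}.
\tag{S1}
$$
The same formula holds for repeated inputs, with the corresponding space $\mathcal F_K$.

Define the Heisenberg maps
$$
\mathcal R_j(B)=I_A\otimes\operatorname{Tr}_A[(\rho_{\rm in}(u_{k-j})\otimes I)B],
\qquad
\mathcal T_j(B)=\mathcal R_j(U^\dagger BU).
$$
Starting from the maximally mixed state, the feature of an observable $O$ is
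$$
x=\lim_{J\to\infty}2^{-N}\operatorname{Tr}[\mathcal T_{J-1}\cdots\mathcal T_0(O)].
\tag{S2}
$$
The sequence is bounded, so it also converges in $L^2$.

Write $a_0=X_A$ and $b_0=Y_A$. Every other Majorana has the form $Z_A\otimes\gamma$. A product $C$ of these is $I_A\otimes\Gamma$ when its degree is even and $Z_A\otimes\Gamma$ when it is odd. Using $Z_A=-ia_0b_0$ gives the reset rules:

| $B$ | $\mathcal R_j(B)$, $C$ even | $\mathcal R_j(B)$, $C$ odd |
|---|---|---|
| $C$ | $C$ | $-i\zeta_j\,a_0b_0C$ |
| $a_0C$ | $\phi_jC$ | $0$ |
| $b_0C$ | $0$ | $\phi_j\,a_0b_0C$ |
| $a_0b_0C$ | $i\zeta_jC$ | $a_0b_0C$ |

*Proof of Theorem 3.* Let $\Theta$ be the antilinear algebra automorphism fixing every Majorana. A Hermitian monomial of degree $2\bmod4$ has an imaginary coefficient. Thus $\Theta H=-H$ and $\Theta U=U$. Likewise $\Theta O=-O$ for a Hermitian bilinear.

In the table, $\zeta_j$ occurs only as $i\zeta_j$, and all other coefficients are real. Conjugating $\mathcal T_j$ by $\Theta$ therefore reverses $\zeta_j$ and preserves $\phi_j$. This is the substitution $u\mapsto1-u$. Since $\Theta$ conjugates traces and $x$ is real, Eq. (S2) gives $\tilde x=-x$. Odd and even functions are uncorrelated under a symmetric law. ∎

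## S2. Determinant expansion and stability

Label the Majoranas as two *lanes*, $a_0,\ldots,a_{\ell_a}$ and $b_0,\ldots,b_{\ell_b}$, with $\ell_a\equiv\ell_b\pmod2$. Every $R\in SO(2N)$ occurs as the action $v\mapsto U^\dagger vU$ of a quadratic Hamiltonian on linear combinations of Majoranas [16]. We use only maps $R$ that preserve each lane.

Let $\Pi$ delete the components along $a_0$ and $b_0$. For $v$ in lane $a$, define
$$
f_v(j)=\langle a_0,R(\Pi R)^jv\rangle,\qquad \theta_a(j)=f_{a_0}(j),
$$
and set both to zero for $j<0$. Make the same definitions in lane $b$.

A *pattern* is a pair of finite sets $E_a,E_b\subset\{0,1,\ldots\}$, called exit lags, such that
$$
\pi_j:=|E_b\cap[0,j)|-|E_a\cap[0,j)|\in\{0,1\}\quad\text{for all }j
$$
and $|E_a|=|E_b|=|\Omega|+1$, where $\Omega=\{j:\pi_j=1\}$. Lags in $\Omega$ are *active*, and the others are *idle*. The *weight* of a pattern is the product over $j$ of the following factors:

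| | no exit | one exit | both exit |
|---|---|---|---|
| $j$ idle | $1$ | $\phi_j$ (lane $b$) | $\zeta_j$ |
| $j$ active | $\zeta_j$ | $\phi_j$ (lane $a$) | $1$ |

Summation by parts gives the sum rule
$$
\sum E_a-\sum E_b=\sum_jj(\pi_j-\pi_{j+1})=|\Omega|.
\tag{S3}
$$

**Lemma S1 (Determinant expansion).** *Let $O=iv_av_b$, with one vector from each lane. The $J$th term of the sequence (S2) is the sum, over patterns with all exits below $J$, of*
$$
\pm\det D_a\,\det D_b\times\text{weight}.
\tag{S4}
$$
*The sign depends only on the pattern. For $c\in\{a,b\}$, the columns of $D_c$ are indexed by $e\in E_c$. Its rows are $f_{v_c}(e)$ and $\theta_c(e-j)$ for $j\in\Omega$.*

*Proof.* Identify products of distinct Majoranas with wedge products. Conjugation by $U$ applies $R$ to each factor. At step $j$, split the operator according to whether it contains $a_0$ and $b_0$, and record each occurrence as an exit.

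By the reset rules, the surviving choices are those in the weight table, with $\pi_j$ equal to the parity of the degree during step $j$. The reset removes the exiting factors and multiplies by the tabulated weight. It attaches a new pair $a_0\wedge b_0$ exactly when $\pi_{j+1}=1$. All accompanying phases depend only on these choices.

Fix the choices, and rename the component exiting lane $c$ at step $e$ as a new anticommuting symbol $\chi_{c,e}$. The exiting part of $v_c$ becomes $\sum_ef_{v_c}(e)\chi_{c,e}$. That of a factor attached just before step $j$ becomes $\sum_e\theta_c(e-j)\chi_{c,e}$. The trace keeps only the terms in which every factor has exited. The coefficient of the prescribed symbols in the wedge product is $\pm\det D_a\det D_b$. The total phase is real for every nonzero term, because the $1$, $\phi_j$, and $\zeta_j$ components of $\mathcal R_j$ each preserve Hermiticity. ∎

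We describe a term in the Leibniz expansion of Eq. (S4) by particles. There is one initial particle per lane, and one more per lane is *born* at every active lag. The term assigns an exit lag to each particle. A particle's *delay* is its exit lag minus its birth lag. For an initial particle, it is the exit lag itself.

Let $R_0$ be the cyclic shift $a_x\mapsto a_{x-1}$, $b_x\mapsto b_{x-1}$. It has determinant one because the lane lengths have equal parity.

**Lemma S2 (Stability of the shift).** *Suppose $\ell_a,\ell_b\ge1$ and $\gcd(\ell_a,\ell_b+1)=1$. Every $R$ near $R_0$ has the ESP for all input histories. If $R$ and $O$ depend analytically on parameters, with $R(0)=R_0$, then Eq. (S2) converges uniformly in the inputs and on a complex neighborhood of zero.*

*Proof.* At $R_0$, each step maps a monomial to a multiple of one monomial, whose identity does not depend on the input. If a nonidentity monomial avoids both $I$ and $0$ for $4^N$ steps, it enters a cycle.

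Extend that cycle periodically. An exit in lane $c$ occurs at $j$ exactly when $\pi_{j-\ell_c}=1$. Hence
$$
\pi_{j+1}+\pi_{j-\ell_a}=\pi_j+\pi_{j-\ell_b}.
$$
Every Fourier mode $\omega^j$ of $\pi$ therefore satisfies $\omega+\omega^{-\ell_a}=1+\omega^{-\ell_b}$ with $|\omega|=1$.

The common value is nonzero, since $\omega^{\ell_a+1}=\omega^{\ell_b}=-1$ is impossible for exponents of opposite parity. Two unit complex numbers are determined up to order by a nonzero sum. Thus either $\omega=1$ or $\omega^{\ell_a}=\omega^{\ell_b+1}=1$, and the latter also forces $\omega=1$.

So $\pi$ is constant. If $\pi\equiv0$, the monomial is $I$. If $\pi\equiv1$, it contains all $2N$ Majoranas and is even. Both cases are contradictions.

Every product of $4^N$ maps $\mathcal T_j$ thus vanishes modulo multiples of $I$. By continuity and compactness of the input range, these products have norm at most $1/2$ on the quotient for nearby complex parameters. This gives geometric convergence and independence of the initial state. ∎

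Let $\mathcal U$ be the uniform closure of the span of the features of free reservoirs having the ESP for all histories. In the setting of Lemma S2, Taylor coefficients of features can be computed term by term. They belong to $\mathcal U$, because they are uniform limits of finite differences at real parameters.

*Proof of Eqs. (3) and (5).* Take $R=R_0$ and $\ell_a=\ell_b=\tau$. Up to signs, $ia_{j+1}b_{j+1}$ gives $\zeta_j$ for $j<\tau$, $ia_0b_0$ gives $\zeta_\tau$, and $ia_0b_1$ gives Eq. (3).

For inputs in $\{0,\nu\}$, $\phi(u)$ is proportional to $u$. A multiple of Eq. (3) is therefore $u_ku_{k-\tau}Q$, where $Q$ is a product of $2\tau-1$ independent factors $\zeta_j/(1-\nu)$. Each has mean one and variance $\nu^2/(1-\nu)^2$. The linear terms of $y_\tau$ are available exactly. The resulting predictor has mean-squared error $\nu^4\operatorname{Var}(Q)/4$, while $\operatorname{Var}(y_\tau)=\nu^4/16$. ∎

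## S3. Isolating a product of inputs

Fix integers $0\le p<L$ and a set $S\subset\{p+1,\ldots,L-1\}$ of size $r$. Put $t_0=L$. List $S$ as $t_1,\ldots,t_r$ by alternately taking the smallest and the largest remaining element, starting with the smallest. Define
$$
\delta_i=t_{i-1}-t_i,\qquad i=1,\ldots,r.
$$
Then $|\delta_1|>\cdots>|\delta_r|>0$ and $\sum_i\delta_i=L-t_r$.

For another such set $S'$ of size $r$, write $S'\succ S$ if $(|\delta'_1|,\ldots,|\delta'_r|)$ is lexicographically larger than $(|\delta_1|,\ldots,|\delta_r|)$.

**Lemma S3 (Triangularity).** *Suppose $t_r\in S'\cup\{L\}$, and let $\sigma:S'\to(S'\cup\{L\})\setminus\{t_r\}$ be a bijection whose displacements $\sigma(s)-s$ are $\delta_1,\ldots,\delta_r$ in some order. Then either $S'\succ S$, or $S'=S$ and $\sigma(t_i)=t_{i-1}$ for all $i$.*

*Proof.* Assume $t'_j=t_j$ and $\sigma(t_j)=t_{j-1}$ for $1\le j<i$. The unused sources are $t'_i,\ldots,t'_r$. The unused images lie among these points and $t_{i-1}$. The two extremes of this set are $t'_i$ and $t_{i-1}$.

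The displacement $\delta_i$ is still unused, so $|\delta_i|\le|\delta'_i|$. Strict inequality gives $S'\succ S$. In the case of equality, the displacement joins the two extremes. Since $t_{i-1}$ is not an unused source, $\sigma(t'_i)=t_{i-1}$ and $t'_i=t_i$. Induction on $i$ finishes the proof. ∎

**Proposition S4 (Product isolation).** *For every $n>2L$, the space $\mathcal U$ contains a function*
$$
G_n=\phi_p\phi_L\sum_{|S'|=r}c_{S'}\,\zeta^{S'}\zeta^{\,n+(S'\cup\{L\})}
+\sum_{p<L'<L}\sum_{S'}\phi_p\phi_{L'}\,\zeta^{S'}g_{L',S'}.
\tag{S5}
$$
*The sets $S'$ lie strictly between $p$ and $L$, or between $p$ and $L'$, respectively. The coefficients may depend on $n$ and have the following properties.*

*(i) $c_S=\pm1$, and $c_{S'}=0$ unless $S'=S$ or $S'\succ S$.*

*(ii) The functions $g_{L',S'}$ involve only lags greater than $n-L$. They and the numbers $c_{S'}$ are bounded in modulus by $(L!)^2$.*

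*(iii) The second sum vanishes if $p+1$ and $L-1$ are distinct elements of $S$.*

*Proof.* Put $h=L-p-1-r$ and $M=(2L+3)(n+1)-1$. Take $\ell_a=M$ and $\ell_b=n$. These lengths have equal parity and satisfy Lemma S2.

*1. The reservoir.* In lane $b$, follow the shift by a rotation through an angle $\eta$ in the plane of $b_n$ and $b_0$. Choose $v_b=b_{p+1}$. The only nonzero responses are
$$
\theta_b(0)=\sin\eta,\qquad
\theta_b((m+1)n)=\cos^2\!\eta\,(-\sin\eta)^m,\qquad
f_{v_b}(p+mn)=\cos\eta\,(-\sin\eta)^m,
$$
where $m\ge0$.

In lane $a$, follow the shift by
$$
\exp\sum_{j=0}^{M-1}\gamma_j\big(|a_j\rangle\langle a_M|-|a_M\rangle\langle a_j|\big).
$$
Then $\theta_a(j)=\gamma_j+O(|\gamma|^2)$ for $0\le j<M$. By the analytic inverse function theorem, these $M$ responses can be assigned arbitrary small values. Choose
$$
\theta_a(0)=\epsilon_0,\qquad \theta_a(n+\delta_i)=\epsilon_i\quad(1\le i\le r),
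$$
and set all other responses below $M$ to zero.

On $\operatorname{span}(a_1,\ldots,a_M)$, the map $v\mapsto(f_v(0),\ldots,f_v(M-1))$ is invertible at $\gamma=0$. We can therefore choose $v_a$ analytically so that, for $j<M$, $f_{v_a}(j)$ equals one at $j=n+t_r$ and zero elsewhere.

Let $G_n$ be the coefficient of $\epsilon_0^{h+1}\epsilon_1\cdots\epsilon_r\eta^h$ in the feature of $iv_av_b$.

*2. The possible delays.* Consider a Leibniz term contributing to $G_n$, and put $w=|\Omega|$. Its initial $b$ particle exits at $p+m_0n$, and its other $b$ particles have delays $m_1n,\ldots,m_wn$. The order in $\eta$ requires
$$
m_0+\sum_{i=1}^w|m_i-1|\le h.
\tag{S6}
$$
Thus $\sum E_b\le\sum\Omega+p+n(w+h)$.

Suppose $\kappa$ particles in lane $a$ have delay at least $M$. Every other born $a$ particle supplies one factor $\epsilon_i$, so $w\le L-p+\kappa$. Also $\sum E_a\ge\sum\Omega+\kappa M$. The sum rule (S3) gives
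$$
\kappa M\le w+p+n(w+h)\le(n+1)(2L+\kappa).
$$
Since $M>(2L+1)(n+1)$, this forces $\kappa=0$.

The lane-$a$ factor is now a single monomial in the $\epsilon_i$. Hence $w=L-p$, and the initial $a$ particle exits at $n+t_r$. Of the born $a$ particles, $h+1$ have delay zero, and one has each delay $n+\delta_i$. Therefore
$$
\sum E_a=\sum\Omega+(r+1)n+L.
$$
Equation (S3) now gives $m_0+\sum_{i\ge1}(m_i-1)=-h$. Together with Eq. (S6), this forces $m_0=0$, with $h$ born $b$ particles of delay zero and $r+1$ of delay $n$.

Each such term contributes $\pm$ its weight. The delays listed in order of birth determine the term recursively, so there are at most $(w!)^2\le(L!)^2$ terms.

*3. The first active interval.* The initial $b$ particle exits alone at $p$. This starts a run of active lags $p+1,\ldots,L'$, with $L'\le p+w=L$. Up to lag $n-L$, all further exits have delay zero.

At each lag strictly between $p$ and $L'$, either both newborn particles exit or neither does. Let $S'$ be the set where neither does. At $L'$, only the newborn $a$ particle exits. There are then no more exits up to lag $n-L$. The weight is $\phi_p\zeta^{S'}\phi_{L'}$ times a monomial in greater lags. Terms with $L'<L$ form the second sum in Eq. (S5), which proves (ii).

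If $L'=L$, no active lags remain, so all later exits occur in pairs. The remaining $b$ particles exit at $n+(S'\cup\{L\})$, and $|S'|=r$. Their partners are the initial $a$ particle and those born in $S'$. This pairing is a bijection as in Lemma S3. Conversely, $\sigma(t_i)=t_{i-1}$ gives a valid term for $S'=S$. This proves (i).

*4. Excluding shorter intervals.* Suppose $t_1=p+1$ and $t_2=L-1$. Then $\delta_1=w-1$ and $\delta_2=-(w-2)$.

If $j>p+1$ is active, then either $j-1$ is active or a $b$ particle of delay $n$ exits at $j-1$. In both cases, the residue of $j$ modulo $n$ is one more than that of a smaller active lag. The active residues therefore form an interval starting at $p+1$, of length at most $w$. Moreover, if an $a$ particle exits at $j$, then $j$ or $j-n$ is active, because an exit at an idle lag needs a $b$ partner.

The particle of delay $n+\delta_1$ moves by $w-1$ within this residue interval. So the interval has length $w$, the active lags have distinct residues, and this particle is born at $p+1$. It does not exit immediately, so $p+2$ is also active.

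The particle of delay $n+\delta_2$ must exit with residue $p+1$ or $p+2$. The only active lags with these residues are $p+1$ and $p+2$ themselves. Its exit lag exceeds $n-L>L$, so it equals $n+p+1$ or $n+p+2$. The particle was therefore born at $L-1$ or $L$, within the first active interval. It was not born at $L'$, where the delay is zero. Hence $L'>L-1$, which proves (iii). ∎

**Corollary S5 (Exact monomials).** *If $p+1$ and $L-1$ are distinct elements of $S$, then for every $n>2L$,*
$$
\phi_p\,\zeta^S\,\phi_L\,\zeta^{\,n+(S\cup\{L\})}\in\mathcal U.
\tag{S7}
$$

*Proof.* The condition says that $|\delta_1|$ and $|\delta_2|$ are as large as possible. It is therefore inherited by every $S'\succ S$. On these sets, Eq. (S5) is a finite triangular system with diagonal entries $\pm1$. ∎

## S4. Optimal population performance

We use one elementary fact. Let $f$ be bounded and depend on finitely many inputs. Let $g_n$ be uniformly bounded and involve only lags beyond a threshold tending to infinity. Then
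$$
f\,(g_n-\mathbb Eg_n)\longrightarrow0\quad\text{weakly in }L^2.
\tag{S8}
$$
Indeed, its inner product with any function of finitely many inputs eventually vanishes, and such functions are dense. The spaces $\mathcal F$ and $\mathcal F_K$ are closed subspaces, so they are weakly closed.

### A. Inputs written once

*Proof of Theorem 1.* (a) Apply Eq. (S8) to Eq. (S5), along a subsequence on which all the coefficients and means converge. Then $\mathcal F$ contains
$$
\pm(1-2\mu)^{r+1}\phi_p\zeta^S\phi_L
$$
plus a linear combination of terms $\phi_p\zeta^{S'}\phi_{L'}$. Each of these has either $L'<L$, or $L'=L$ and $S'\succ S$.

Since $\mu\neq1/2$, induction on $L$ and downward induction along $\succ$ give $\phi_p\zeta^S\phi_L\in\mathcal F$. Letting $L\to\infty$ gives $(\mathbb E\phi)\phi_p\zeta^S\in\mathcal F$. If $\mathbb E\phi=0$, then $\phi=0$ almost surely. In either case, $\phi_p\zeta^S\in\mathcal F$.

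(b) Decompose $u-\mu=\beta[\phi(u)-\mathbb E\phi]+d(u)$, with $d$ orthogonal to $1$ and $\phi$. The reset rules give the normal form used in Ref. [4]:
$$
x=f+\phi_0f'+c\,\zeta_0.
$$
Here $f,f'$ depend only on positive lags and $c$ is constant. Consequently $d(u_k)(u_{k-\tau}-\mu)$ is orthogonal to $\mathcal F$. This proves the upper bound in Eq. (6), for every $\mu$.

If $\mu\ne1/2$, the space $\mathcal F$ contains $1$, $\zeta_\tau$, $\phi_0$, and $\phi_0\zeta_\tau$. It thus contains the other component of $y_\tau$, and Eq. (S1) gives equality.

Now let $\mu=1/2$, and expand Eq. (S2) for an arbitrary free reservoir. Starting from a bilinear, degree one never occurs, since every odd output of the reset has degree at least three. The identity can be reached only through $a_0b_0\mapsto i\zeta_jI$. Every resulting input monomial therefore has some $\zeta_j$ as its oldest factor.

If $j\ge2$, the monomial is orthogonal to $\zeta_0\zeta_1$ because $\mathbb E\zeta_j=0$. If $j\le1$, it is $\zeta_0$ or $\zeta_1$, since a factor $\phi_0$ leaves an operator of degree three. These are also orthogonal to $\zeta_0\zeta_1$. Hence $P^\star(y_1)=0$.

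(c) Suppose $\mu\ne1/2$ and $u_-+u_+\ne1$. Then $\phi(u_-)\neq\phi(u_+)$, so both $\{1,\phi\}$ and $\{1,\zeta\}$ span the functions of one input. Any function of lags $p,\ldots,J$ is $f+\phi_pf'$, where $f,f'$ involve only lags $p+1,\ldots,J$. Part (a) puts $\phi_pf'$ in $\mathcal F$, and downward induction on $p$ handles $f$. Such functions are dense in $L^2$.

If $\mu=1/2$, part (b) excludes universality. If $u_-+u_+=1$, then $\phi$ is constant and the upper bound in part (b) is zero. ∎

### B. Repeated inputs

*Proof of Theorem 2.* Let $\xi_0,\xi_1,\ldots$ be the independent signal values, most recent first. The value $\xi_i$ occupies block $i$, consisting of lags $iK,\ldots,iK+K-1$.

If the law is asymmetric, choose an odd integer $q$ with $\mathbb E\zeta^q\ne0$. One exists because a bounded law is determined by its moments. Put $e_*=q+1$ in this case, and $e_*=2$ in the symmetric case.

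Fix $J\ge1$ and exponents $e_0,\ldots,e_J\ge e_*$. In the symmetric case, assume their sum is odd. We claim that, for all sufficiently large $K$,
$$
\phi(\xi_0)\phi(\xi_J)\prod_{i=0}^J\zeta(\xi_i)^{e_i}\in\mathcal F_K.
\tag{S9}
$$

Call the first $\lfloor K/2\rfloor$ lags of each block its front, and the rest its back. Choose a set $T$ of positive lags with $e_i$ points in block $i<J$ and $e_J+1$ points in block $J$, as follows.

- The front of block $0$ has two points if $|T|$ is even, and $q$ points otherwise. One of them is lag $1$.
- The front of each later block has zero or one point, matching the parity of the count in the preceding back.
- The two largest points of $T$ are consecutive. Call them $L-1$ and $L$.

These choices are possible for large $K$, and the last back then contains an even number of points. Apply Corollary S5 with $p=0$, $S=T\setminus\{L\}$, and $n\equiv-\lfloor K/2\rfloor\pmod K$.

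Translation by $n$ places each back in the same block as the following front. Every block therefore contains an even number of points of $n+T$, except possibly one containing $q$ points. That exception occurs only in the asymmetric case. Hence $\mathbb E\zeta^{n+T}$ is nonzero and independent of such $n$. Letting $n\to\infty$ and using Eq. (S8) proves Eq. (S9).

Set $W=\phi(\xi_0)\phi(\xi_J)\prod_{i=0}^J\zeta(\xi_i)^{e_*}$. This function is bounded and even under reflection. It is nonzero almost surely by the assumption on atoms.

The products of $W$ with polynomials in $\zeta(\xi_0),\ldots,\zeta(\xi_J)$ are dense in $L^2(\xi_0,\ldots,\xi_J)$. Indeed, if $f$ is orthogonal to all of them, then $fW$ is orthogonal to all polynomials, so $f=0$. For a symmetric law, taking odd parts shows that $W$ times the odd polynomials is dense in the odd functions.

By Eq. (S9), each required product lies in $\mathcal F_K$ for all large $K$. Every target is an $L^2$ limit of its conditional expectations on finitely many inputs, and under a symmetric law these preserve oddness. This proves the lower bounds in Eq. (7). Theorem 3 supplies the upper bound in the symmetric case. ∎
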